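# Correlation Clustering from Randomly Observed Pairs: A Constant Factor at Every Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation clustering can be approximated within a constant factor when every pair of items is labeled. When labels are missing, the best known factor is logarithmic, and a constant is ruled out under the Unique Games Conjecture. We consider arbitrary labels, each observed independently with probability $p$. We give a polynomial-time algorithm whose expected number of disagreements with the observed labels is at most an absolute constant times the expected optimum of the observed instance. The guarantee has no additive term and holds for every labeling and every $p\in(0,1]$. The algorithm does not need to know $p$.

## 1 Introduction

Grouping items from pairwise judgments of "same" and "different" is a basic task in entity resolution, community detection and crowdsourced labeling. The judgments may be inconsistent, so correlation clustering [1] asks for the partition that contradicts the fewest. This is empirical risk minimization for agnostically learning an equivalence relation. Judgments are costly, and usually only a small fraction of the pairs is labeled.

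Missing labels change the complexity of the problem. With all pairs of $n$ items labeled, it is APX-hard and has constant-factor approximations [1, 2, 3], most recently with ratio $1.387$ [4]. With an arbitrary set of labeled pairs, it is equivalent to multicut. The best known ratio is then $O(\log n)$ [2, 5], and no constant is possible under the Unique Games Conjecture [6].

Rao et al. [7] proposed random subgraphs of complete instances as a class on which the general bounds can be improved, and obtained guarantees that depend on the sampling rate. Shihab et al. [8] impute missing pairs from observed triangles, which are available for all pairs when $p\gtrsim\sqrt{\log n/n}$. Other work lets the algorithm choose its queries [9, 10], gives it a spectral sparsifier of the full instance [11], or assumes a planted partition with random errors and allows an additive $O(n\log^3 n)$ [12]. This leaves a basic question: *when labels are missing at random, can a single constant approximation factor be achieved at every sampling rate?*

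We show that it can. The sparse regime is the difficult one. There the sample may have almost no triangles, hidden clusters may sit at their percolation threshold, and the observed optimum may be far smaller than $p$ times the full optimum. We show that, after deleting a number of edges comparable to the observed optimum, the positive pairs that matter form expander-like pieces joined in a forest. A semidefinite relaxation can be rounded on such a graph with constant loss.

Section 2 gives the model and the algorithm. Section 3 states the guarantees and their ingredients, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Correlation Clustering and Notation

Let $V$ be a set of $n$ items, and let $G$ label every pair of items as positive or negative. Write $N_u$ for the set consisting of $u$ and its positive neighbors in $G$, and put $n_u=|N_u|$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

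**Definition 1.** A **clustering** is a partition of $V$. It **violates** a positive pair that it separates and a negative pair that it keeps together. Its **cost** on a set of labeled pairs is the number it violates, and $\mathrm{OPT}$ denotes the minimum cost.

The labeling $G$ is fixed first. The observed instance $G_p$ then contains each pair, with its label, independently with probability $p$. We abbreviate $\mathrm{opt}=\mathrm{OPT}(G_p)$.

**Definition 2.** The **positive sampling graph** $H$ consists of the observed positive pairs. A component of $H$ is **conflicted** if it contains both ends of an observed negative pair.

Splitting clusters along the components of $H$ never raises the observed cost. So $\mathrm{opt}$ is the sum of the optima of the components, and a component has positive optimum exactly when it is conflicted.

---

**Algorithm 1**

**Given:** the observed instance $G_p$.

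**Clustering process:** Make each unconflicted component of $H$ a cluster. For each conflicted component $X$:

1. Choose unit vectors $(x_u)_{u\in X}$ such that $d(u,v)=1-\langle x_u,x_v\rangle$ is at most $1$ and satisfies the triangle inequality. Minimize, to additive accuracy $1$, the following sum over the observed pairs in $X$:
$$\sum_{uv\text{ positive}}d(u,v)+\sum_{uv\text{ negative}}\bigl(1-d(u,v)\bigr).$$
2. Assign each $u\in X$ a center $c(u)\in X$ with $d(u,c(u))\le 1/4$. Minimize, within a factor $2$, the number of edges of $H[X]$ whose ends have different centers.
3. Put items with the same center in one cluster.

**Output:** the resulting clustering $\widehat{\mathcal C}$.

---

Step 1 is a semidefinite program. Step 2 is an instance of uniform metric labeling: given a graph and a list of allowed labels for each vertex, minimize the number of edges with differently labeled ends. Kleinberg and Tardos [13] give a polynomial-time $2$-approximation for it. Finding low-diameter partitions through labeling is also the approach of [14].

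### 2.1 Canonical Subproblem

Step 2 is cheap if $H[X]$ can be cheaply cut into sets of small diameter. We first identify graphs on which this is always possible.

A pseudometric $d$ has *negative type* if $d(u,v)=\|y_u-y_v\|^2$ for some Euclidean vectors $y_u$. For a graph $\Gamma$, write $d(\Gamma)=\sum_{uv\in E(\Gamma)}d(u,v)$. The cycle rank $\mathrm{cyc}(\Gamma)$ is the number of edges outside a spanning forest.

**Definition 3.** Let $\Gamma$ be connected with $\mathrm{cyc}(\Gamma)\ge2$. Repeatedly delete vertices of degree one. Then replace each maximal path whose inner vertices have degree two by a single edge. The result is the **kernel** $Q$, a connected multigraph of minimum degree at least three. For $A\subseteq V(Q)$, let $\mathrm{vol}(A)$ be its total degree in $Q$ and $\partial A$ the number of kernel edges leaving it.

A connected graph is **tame** if its cycle rank is at most one, or if its kernel satisfies
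$$\partial A\ge \mathrm{vol}(A)/500\qquad\text{whenever }\mathrm{vol}(A)\le\delta\,\mathrm{vol}(Q).$$
Otherwise it is **wild**. Here $\delta\le1/100$ is a positive absolute constant, fixed in Section 5.6.

**Proposition 1.** *Let $\Gamma$ be tame and let $d$ have negative type. Then $V(\Gamma)$ can be partitioned into sets of diameter at most $6$ while cutting $O(d(\Gamma))$ edges.*

The reason is that expansion forces all but $O(d(\Gamma))$ of the kernel's volume into a bounded number of balls. A similar concentration of semidefinite solutions on expanders is used in [15]. Once the balls and the remaining kernel vertices are cut out, only a forest is left. The proof is in Section 5.3.

## 3 Main Results

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every complete labeling $G$ and every $p\in(0,1]$, Algorithm 1 runs in polynomial time and*
$$\mathbb E\,\mathrm{cost}_{G_p}(\widehat{\mathcal C})\le C\;\mathbb E\,\mathrm{OPT}(G_p).$$

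*Proof.* Take expectations in Proposition 2 and apply Propositions 4 and 5. ∎

The first ingredient is deterministic. Partition $V$ into *pieces*, each inducing a connected subgraph of $H$. Define two quantities:

- $Z$ is the cycle rank of the loopless multigraph obtained from $H$ by contracting every piece.
- $Y$ is the total cycle rank of the wild pieces that lie in conflicted components.

**Proposition 2.** *For every choice of pieces, $\mathrm{cost}_{G_p}(\widehat{\mathcal C})\lesssim \mathrm{opt}+Z+Y$.*

*Proof.* Consider a conflicted component $X$, with optimum $k\ge1$. Assigning orthonormal vectors to the optimal clusters shows that Step 1 finds a solution of value at most $k+1\le2k$. Items with the same center are within distance $1/2$. Hence at most $4k$ negative pairs are violated.

Delete edges between pieces until the contracted component is a tree, and reduce each wild piece to a spanning tree. Over all conflicted components this removes at most $Z+Y$ edges. Take as blocks the tame pieces and the single vertices of the wild pieces. The remaining edges between blocks form a forest.

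Apply Proposition 1 to each tame piece with the metric $32d$, and then apply Lemma 1 (Section 5.1). At the price of $O(k)$ further edges, this partitions $X$ into sets of $d$-diameter at most $8/32=1/4$. Choosing one center in each set gives a feasible assignment for Step 2, and the algorithm cuts at most twice as many edges. ∎

The pieces are used only in the analysis, so they may depend on the hidden labeling. A component of the positive graph of $G$ that is a clique never produces a conflict. Deleting it changes neither side of Theorem 3.1, so **we assume there are no such components**.

The Jaccard distance $\rho(u,v)=|N_u\triangle N_v|/|N_u\cup N_v|$ satisfies the triangle inequality. Put $\varepsilon=1/1000$. Call a pair *close* if $\rho(u,v)\le\varepsilon$, and *far* otherwise. We use the following version of the sparse–dense decomposition [16, 17].

**Proposition 3.** *There is a partition of $V$ into groups of three kinds:*

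- *near-cliques $K$, with $|K|\ge 1/(5p)$ and $|N_u\triangle K|\le|K|/10$ for all $u\in K$;*
- *one possibly empty set $L$, whose items have $n_u<1/(4p)$;*
- *singletons.*

*Call a positive pair external if its ends lie in different groups. The partition also satisfies:*

1. *Every external pair has an end $u$ with $n_u\ge1/(5p)$.*
2. *Every close external pair can be ordered as $(u,v)$ so that $n_u\ge1/(5p)$ and at least $n_u/200$ items $w\in N_v$ form a far external pair with $u$.*

*Proof.* See Section 5.4. ∎

Let $H_0$ be $H$ without its external edges. **From now on, the pieces are the components of $H_0$.** Studying a hidden cluster through the connectivity of its sampled subgraph is the technique used in [18] for noiseless single linkage. Here a group may break into many pieces, and we must control the cycles both between and within them.

**Proposition 4.** $\mathbb E Z\lesssim\mathbb E\,\mathrm{opt}$.

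*Proof.* See Section 5.5. ∎

The proof runs single linkage on the external edges in random order and conditions on its merges. The edges that close cycles remain independent under this conditioning. We combine them with negative pairs to obtain constraints that no cheap clustering can satisfy.

**Proposition 5.** $\mathbb E Y\lesssim\mathbb E\,\mathrm{opt}$.

*Proof.* See Section 5.6. ∎

The giant component of a supercritical Erdős–Rényi graph is known to be a decorated expander [19]. Proposition 5 must also handle near-cliques with adversarially missing pairs, including those in the critical window.

### 3.1 Error on the Unobserved Pairs

The same clustering also predicts the labels that were not observed.

**Theorem 3.2.** *With $C$ as in Theorem 3.1,*
$$\mathbb E\,\mathrm{cost}_G(\widehat{\mathcal C})\le 2C\,\mathrm{OPT}(G)+\frac{2n\ln n}{p}.$$

*Proof.* For a fixed clustering $\mathcal C$, the observed cost is binomial, so
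$$\mathbb E\exp\bigl(\tfrac p2\mathrm{cost}_G(\mathcal C)-\mathrm{cost}_{G_p}(\mathcal C)\bigr)\le1.$$
There are at most $n^n$ clusterings. By Jensen's inequality, the expected maximum of the exponent is at most $n\ln n$. Now use Theorem 3.1 and $\math{}\mathbb E\,\mathrm{opt}\le p\,\mathrm{OPT}(G)$. ∎

For this prediction error, an additive term of order $n/p$ is in general unavoidable, even with adaptive queries [9, 10].

## 4 Conclusions

Deleting labels at random preserves the constant-factor approximability of correlation clustering, however few labels remain. Since the case $p=1$ is APX-hard, the constant cannot be made arbitrarily close to one unless P = NP. Our constant is large, and our guarantee compares expectations over the sample. We leave open a small explicit constant, a ratio that holds with high probability, and the corresponding question for the min-max objective of [7].

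## 5 Appendix

Besides the Chernoff and Hoeffding bounds, we use two standard inequalities.

- **Freedman [20].** Suppose a martingale has increments bounded in absolute value by $b$ and conditional variances summing to at most $v$. It ever deviates from its start by $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$.
- **Van den Berg–Kesten–Reimer [21].** In a finite product probability space, two events $\mathcal E,\mathcal E'$ are certified by disjoint sets of coordinates with probability at most $\Pr(\mathcal E)\Pr(\mathcal E')$.

### 5.1 Lemma 1

**Lemma 1.** *Let the vertices of a graph $J$ be divided into blocks whose contraction gives a forest. Let $d$ be a pseudometric, and suppose each block is partitioned into sets of diameter at most $D$. Then $V(J)$ has a partition into sets of diameter at most $D+2$ that cuts at most $d(J)$ edges beyond those already cut inside blocks.*

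*Proof.* We cut at randomly shifted levels, as in [22]. Root each tree of blocks. In a root block, choose any vertex $r$ and put $h(r)=0$. In any other block, let $ar$ be the edge from its parent, with $r$ in the block, and put $h(r)=h(a)+d(a,r)$. For every $v$ in the block of $r$, put $h(v)=h(r)+d(r,v)$.

Every edge $uv$ has $|h(u)-h(v)|\le d(u,v)$. Averaging over $\theta\in[0,1]$, we find a shift for which $\lfloor h+\theta\rfloor$ changes across at most $d(J)$ edges. Remove these edges and those cut inside blocks.

Let $S$ be a remaining component. Edges between blocks are bridges, so $S$ meets its highest block in a connected set, which has diameter at most $D$. Every other $v\in S$ lies below a vertex $a$ of that set. The triangle inequality gives $d(a,v)\le h(v)-h(a)<1$. ∎

### 5.2 Lemma 2

The next lemma transfers a lower bound on expected costs to the optimum of a sample. Its counting step is related to Kleinberg's bound on the VC dimension of small cuts [23].

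**Lemma 2.** *Let $B$ be a connected graph of positive pairs on a set $X$. Give the pairs of $X$ weights $\lambda_e\in[0,1]$, with total $W$ on positive pairs and total $W$ on negative pairs. Suppose every clustering $\mathcal C$ of $X$ satisfies*
$$\mathrm{cut}_B(\mathcal C)+\sum_{e\text{ violated by }\mathcal C}\lambda_e\ge W.$$
*Suppose a random instance contains $B$, and contains each other pair $e$ independently with probability at least $\lambda_e$. Then its expected optimum is $\Omega(W)$.*

*Proof.* A negative pair is present with probability at least $1-e^{-W}$, and then the optimum is at least one. This proves the claim for bounded $W$, so assume $W$ exceeds a large constant.

By thinning, the instance contains a set $R$ that includes each $e$ independently with probability exactly $\lambda_e$. Put $k=\eta W$ for a small constant $\eta\le1/20$. If the optimum is at most $k$, some clustering cuts at most $k$ edges of $B$ and violates at most $k$ pairs of $R$.

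That clustering violates weight at least $W/2$. So it violates at least $W/4$ pairs of an independent copy $R'$ with probability at least $1/2$. Therefore $\Pr(\mathrm{OPT}\le k)\le2\Pr(\mathcal E)$, where $\mathcal E$ is the event that some clustering with $\mathrm{cut}_B\le k$ violates at least $W/5$ more pairs in $R'$ than in $R$.

Except with probability $e^{-\Omega(W)}$, we have $|R\cup R'|\le8W$. Condition on such a union and on $R\cap R'$. We count the violation patterns on $R\cup R'$.

Fix a spanning tree of $B$. The subtree spanning the at most $16W$ ends of these pairs splits into at most $32W$ paths, none having such an end or a branch point in its interior. At most $k$ paths contain a cut edge. Removing them divides the ends into at most $k+1$ classes, each lying within a cluster. The pairs of $R\cup R'$ kept together are then determined by a spanning forest of those pairs on the classes, which has at most $k$ edges. Hence there are at most $(32e/\eta)^{2\eta W}$ patterns.

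Each pair of $R\triangle R'$ belongs to $R$ or $R'$ according to an independent fair coin. By Hoeffding's inequality, a fixed pattern has excess at least $W/5$ with probability at most $e^{-W/400}$. For small $\eta$ and large $W$, a union bound gives $\Pr(\mathcal E)\le1/4$. The expected optimum is therefore at least $k/2$. ∎

### 5.3 Proof of Proposition 1

Put $\ell=d(\Gamma)$. By averaging over the radius, every vertex is the center of a ball of radius in $[2,3]$ with at most $\ell$ boundary edges. Lemma 1 with singleton blocks handles forests. If $\Gamma$ has one cycle, cutting out a ball centered on that cycle leaves a forest. So assume $\Gamma$ has a kernel $Q$.

Call a kernel vertex *crowded* if the kernel vertices within distance $1$ of it have volume at least $\frac\delta4\mathrm{vol}(Q)$. Take a maximal set of crowded vertices at pairwise distances greater than $2$. It has at most $4/\delta$ members. Cut out a ball as above around each, removing at most $4\ell/\delta$ edges.

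Let $U$ be the set of kernel vertices outside all these balls. No vertex of $U$ is crowded. Every kernel edge leaving $U$ contains a removed edge, so $\partial U\le4\ell/\delta$. We claim that $\mathrm{vol}(U)\lesssim\ell$.

Write $d(u,v)=\|y_u-y_v\|^2$. Use the hash $u\mapsto\lfloor\langle g,y_u\rangle+\theta\rfloor$ of [24], with $g$ standard Gaussian and $\theta$ uniform in $[0,1]$. It separates $u$ and $v$ with probability at most $\sqrt{d(u,v)}$. If $d(u,v)>1$, they collide with probability less than $0.7$.

Partition $U$ into cells using $t$ independent hashes, where $t$ is a constant with $0.7^t\le\delta/4$. The cell of any $u\in U$ has expected volume at most $\frac\delta2\mathrm{vol}(Q)$. So it has volume at most $\delta\,\mathrm{vol}(Q)$ with probability at least $1/2$. Applying tameness to these small cells and taking expectations gives
$$\frac{\mathrm{vol}(U)}{1000}\le\partial U+2t\sum_{uv\in E(Q[U])}\sqrt{d(u,v)}\le\frac{4\ell}\delta+2t\sqrt{\mathrm{vol}(U)\,\ell}.$$
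The last step uses Cauchy–Schwarz and the triangle inequality along kernel paths. The claim follows.

Now remove the first edge of each kernel path at each vertex of $U$, at most $\mathrm{vol}(U)$ edges in all. Every cycle of $\Gamma$ passes through a kernel vertex, so the graph outside the balls is now a forest. Apply Lemma 1 to it. Each component inside a ball has diameter at most $6$. ∎

### 5.4 Proof of Proposition 3

Since $\rho(w,x)\le r$ implies $|N_w\cup N_x|\le n_x/(1-r)$, we have
$$\rho(w,x)\le4\varepsilon\quad\Longrightarrow\quad|N_w\triangle N_x|\le n_x/200.\tag{1}$$

Let $S_x$ be the set of items of $N_x$ that are close to $x$. Call $x$ *dense* if $n_x\ge1/(4p)$ and $|S_x|\ge0.99n_x$. Choose a maximal set of dense items at pairwise distances greater than $2\varepsilon$. For each chosen $x$, put
$$K_x=\{w:\rho(w,x)\le2\varepsilon\}\supseteq S_x.$$

These sets cover all dense items. They are also disjoint. Indeed, if $K_x$ meets $K_y$, then $\rho(x,y)\le4\varepsilon$. By (1), $S_x$ meets $S_y$, which gives the contradiction $\rho(x,y)\le2\varepsilon$.

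Each item of $K_x\setminus N_x$ has at least $0.985n_x$ positive neighbors in $S_x$. Each item of $S_x$ has at most $n_x/200$ positive neighbors outside $N_x$. Counting these pairs gives $|K_x\setminus N_x|\le0.006n_x$. Thus $|N_w\triangle K_x|\le0.021n_x\le|K_x|/10$ for all $w\in K_x$. Both $|K_x|$ and $n_w$ are at least $0.99n_x\ge1/(5p)$.

Let $L$ consist of the remaining items with $n_u<1/(4p)$, and make all others singletons. No external pair lies inside $L$, which proves property 1.

For property 2, consider a close external pair.

- Suppose one end $v$ lies in some $K_x$. The other end $u$ then satisfies $2\varepsilon<\rho(u,x)\le3\varepsilon$. By (1), $0.995n_x\le n_u\le1.005n_x$, and at least $0.98n_x$ items of $S_x$ lie in $N_u\cap N_v$. Each forms a far external pair with $u$.
- Otherwise one end $u$ is a singleton with $n_u\ge1/(4p)$, and it is not dense. More than $n_u/100$ items of $N_u$ are far from $u$. By (1), at most $n_u/200$ of them lie outside $N_v$. The rest form far external pairs with $u$. ∎

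### 5.5 Proof of Proposition 4

Give each pair $e$ an independent uniform time $t_e\in[0,1]$, and let it be observed when $t_e\le p$. For $t\le p$, let $F_t$ consist of $H_0$ and the external pairs with $t_e\le t$. Write $u\leftrightarrow_t v$ if $u$ and $v$ are connected in $F_t$. Define
$$\phi(u,v)=\int_{p/2}^p\mathbf 1[u\leftrightarrow_t v]\,dt\le \frac p2,\qquad\tau(u,v)=\mathbb E\,\phi(u,v).$$
The quantity $Z$ counts the external edges whose ends are already connected when they arrive. Connectivity increases with $t$, so
$$\mathbb EZ\le\sum_{uv\text{ external}}\int_0^p\Pr(u\leftrightarrow_t v)\,dt\le2\sum_{uv\text{ external}}\tau(u,v).\tag{2}$$

#### 5.5.1 Close Pairs

Order the close external pairs as in Proposition 3. Fix a first end $u$ and a far external pair $uw$. Let $U_w$ be the set of $v\in N_w$ for which $(u,v)$ is one of these ordered pairs. Then $|U_w|\le n_u$ and $w\notin U_w$.

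For $t\ge p/2$, let $T$ count the items of $U_w$ connected to $u$ in $F_t-w$. Each is joined to $w$ independently with probability at least $p/2\ge1/(10n_u)$. Since $T\le n_u$,
$$\Pr(u\leftrightarrow_t w)\ge\mathbb E\bigl[1-e^{-T/(10n_u)}\bigr]\ge\frac{\mathbb ET}{20n_u}.$$
A path from $u$ to $v$ either avoids $w$ or connects $u$ to $w$. Therefore
$$\sum_{v\in U_w}\Pr(u\leftrightarrow_t v)\le\mathbb ET+n_u\Pr(u\leftrightarrow_t w)\le21n_u\Pr(u\leftrightarrow_t w).$$
For each ordered pair $(u,v)$, the item $v$ belongs to at least $n_u/200$ of the sets $U_w$. Integrating over $t$, dividing by $n_u$ and summing gives
$$\sum_{uv\text{ close external}}\tau(u,v)\lesssim\sum_{uw\text{ far external}}\tau(u,w).\tag{3}$$

#### 5.5.2 Conditioning on the Merges

Call a positive pair *early* if $t_e\le p/2$. Let $B$ consist of $H_0$, all early pairs, and the external edges of $H$ that join two components when they arrive. Let $\mathcal F$ record $B$ and the times of its edges. Then $B$ has the same components as $H$, and $\mathcal F$ determines $\phi$.

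The only restriction that $\mathcal F$ places on an external pair $uv\notin B$ is $t_{uv}>p-\phi(u,v)$. This is the observation behind the sampling lemma for minimum spanning forests [25]. Given $\mathcal F$, these pairs are therefore observed independently, with probabilities
$$\frac{\phi(u,v)}{1-p+\phi(u,v)}\ge\phi(u,v).$$
The negative pairs remain independent of them and of one another, each observed with probability $p$.

#### 5.5.3 Far Pairs

Let $\mathcal P$ be the set of far external pairs, each ordered as $(u,v)$ with $n_u\ge n_v$. Then $pn_u\ge1/5$ and $|N_u\setminus N_v|\ge\varepsilon n_u/2$.

A *wedge* is a triple $(w,u,v)$ with $(u,v)\in\mathcal P$ and $w\in N_u\setminus N_v$. Its pairs $wu$ and $uv$ are positive and $wv$ is negative, so every clustering violates one of them. Define
$$\alpha(u)=\sum_{w':\,uw'\text{ early}}\frac1{pn_u},\qquad\beta(w,v)=\sum_{\substack{u':\,(u',v)\in\mathcal P\\ wu'\text{ early}}}\frac1{pn_{u'}}.$$
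Every term is at most $5$, and both sums have mean at most $1/2$. For $\beta$, this holds because there are at most $n_v$ choices of $u'$, each with $n_{u'}\ge n_v$.

Give each wedge the $\mathcal F$-measurable weight
$$\omega(w,u,v)=\frac{\phi(u,v)}{17pn_u}\,\mathbf 1\bigl[wu\text{ early},\ \alpha(u)\le17,\ \beta(w,v)\le17\bigr],$$
and let $W$ be the total weight.

*Lower bound on $\mathbb EW$.* Fix a wedge and $t\in[p/2,p]$, and condition on $wu$ being early. This can only increase $\Pr(u\leftrightarrow_t v)$.

The sum $\alpha(u)$ involves edges at a single vertex, and a simple path uses at most two of them. Suppose $u\leftrightarrow_t v$ and $\alpha(u)>17$. Then the edges other than $wu$ that are off the connecting path contribute more than $2$ to $\alpha(u)$. By Markov's inequality, the edges other than $wu$ contribute more than $2$ with probability at most $1/4$. The van den Berg–Kesten–Reimer inequality thus bounds the probability of this situation by a quarter of the connection probability.

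The same argument applies to $\beta(w,v)$. Hence
$$\mathbb E\,\omega(w,u,v)\ge\frac1{17pn_u}\cdot\frac p2\cdot\frac{\tau(u,v)}2.$$
Summing over $w\in N_u\setminus N_v$ and over $\mathcal P$ gives
$$\mathbb EW\gtrsim\sum_{(u,v)\in\mathcal P}\tau(u,v).\tag{4}$$

*Upper bound on $\mathbb EW$.* We bound the weight carried by each side of the wedges.

- An early edge carries weight at most $1$ in the role $wu$. Indeed, each of its two orientations has at most $n_u$ choices of $v$.
- Let $\lambda_{uv}$ be the weight on a positive pair in the role $uv$. The cutoff on $\alpha$ gives $\lambda_{uv}\le\phi(u,v)$.
- Let $\lambda_{wv}$ be the weight on a negative pair. The cutoff on $\beta$ gives at most $p/2$ for each orientation, so $\lambda_{wv}\le p$.

Every wedge of positive weight lies in one component $X$ of $B$. Let $W_X$ be the weight of the wedges in $X$. Since each wedge contains a violated pair, every clustering of $X$ satisfies
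$$\mathrm{cut}_{B[X]}(\mathcal C)+\sum_{e\text{ violated}}\lambda_e\ge W_X.$$
By Section 5.5.2, Lemma 2 applies to each component conditionally on $\mathcal F$. Summing gives $\mathbb E[\mathrm{opt}\mid\mathcal F]\gtrsim W$. Together with (2), (3) and (4), this proves the proposition. ∎

### 5.6 Proof of Proposition 5

We begin with a property of wild pieces. If a set violates tameness, so does one of its connected components $A$. Since $A$ is a proper subset of a connected kernel, $\partial A\ge1$. Its volume $a$ therefore exceeds $500$. It spans more than $0.499a$ edges on at most $a/3$ vertices, so
$$\mathrm{cyc}(Q[A])\ge\lceil a/8\rceil>60.\tag{5}$$
We call such a set $A$ a *witness*.

#### 5.6.1 Paying for Rare Events

A *bad triangle* has exactly one negative pair. Let $\mathcal T$ be a maximal family of bad triangles of $G$ sharing no pair. Each fully observed member forces its own violation, so
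$$\mathbb E\,\mathrm{opt}\ge p^3|\mathcal T|.\tag{6}$$

Mark the at most $3|\mathcal T|$ items of these triangles. Every bad triangle has at least two marked items. Call $u$ and $v$ *twins* if $N_u=N_v$. Two unmarked positive neighbors are twins. Two unmarked items with a common positive neighbor are themselves positive neighbors, and hence twins. Every unmarked item has a marked positive neighbor, since otherwise its positive component would be a clique.

There are therefore at most $6|\mathcal T|$ twin classes. A class meeting $L$ has fewer than $1/p$ items. Distinct near-cliques contain no twins of each other's items, because most of $N_u$ lies in the near-clique of $u$. Thus $|L|\le6|\mathcal T|/p$, and there are at most $6|\mathcal T|$ near-cliques.

By (6), **we can afford an expected cost of $O(p^4)$ per item of $L$ and $O(p^3)$ per near-clique.**

For a near-clique of size $M\ge1/(5p)$, the total cycle rank is at most $M^2$. We can therefore afford any event of probability $O(M^{-10})$. We can also afford all near-cliques of bounded size, so below $M$ is assumed large.

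#### 5.6.2 Low-Degree Items

Explore the piece $\Gamma$ of an item $u\in L$ by breadth-first search, testing only pairs that lead to undiscovered items. Its size $s$ is dominated by the total progeny of a branching process with binomial offspring of mean at most $1/4$. Hence $\mathbb Es^8=O(1)$.

Given the search tree, $\mathrm{cyc}(\Gamma)$ is dominated by $\mathrm{Bin}(s^2,p)$. By (5),
$$\mathbb E\bigl[\mathrm{cyc}(\Gamma)\mathbf 1[\Gamma\text{ wild}]\bigr]\le4\,\mathbb E\binom{\mathrm{cyc}(\Gamma)}4\lesssim p^4\,\mathbb Es^8\lesssim p^4,$$
which is affordable.

#### 5.6.3 Densely Sampled Near-Cliques

Let $|K|=M$ and $D=pM\ge300$, and put $F=H[K]$. We claim that, with probability $1-O(M^{-10})$, every connected set $S$ of size $s\le M/2$ satisfies
$$\mathrm{cyc}(F[S])\le5\,\partial_FS+25,\tag{7}$$
where $\partial_FS$ counts the edges of $F$ leaving $S$.

The expected number of $s$-vertex trees in $F$ is at most
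$$\binom Ms s^{s-2}p^{s-1}\le M(eD)^s\le Me^{sD/40}.$$
Condition on one such tree being present, with vertex set $S$. The number of further edges inside $S$ has mean at most $sD/4$, and $\partial_FS$ has mean at least $0.4sD$.

- If $sD\ge500\ln M$, the probability that $\partial_FS\le0.2sD$ or that there are at least $sD$ further edges is at most $2e^{-sD/20}$.
- If $sD<500\ln M$, the expected number of trees is at most $M^{13.5}$. The probability of at least $25$ further edges is at most $(ps^2)^{25}=O((\ln^2M/M)^{25})$.

Summing over trees and sizes proves the claim.

Assume (7), and split the kernel of a piece into two nonempty sides joined by $b$ edges. Extend this to a split of the piece with exactly $b$ crossing edges, by cutting each crossing path once. One side has at most $M/2$ items. It has at most $b$ components, so its cycle rank is at most $30b$.

If its kernel vertices have volume $a$, that cycle rank is at least $(a-b)/2-a/3$. Hence $a\le183b$. The smaller of the two volumes is therefore at most $183b$, and every piece is tame.

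#### 5.6.4 Sparsely Sampled Near-Cliques

The remaining near-cliques have $1/5\le pM<300$. Call a piece of $K$ *large* if it has at least $\sqrt M$ items. For a small absolute constant $c_1$, call $F=H[K]$ *typical* if the following hold.

- **(T1)** $F$ has at most $300M$ edges. Any two items of $K$ have at least $2c_1M$ common positive neighbors in $K$ that are isolated in $F$.
- **(T2)** Every piece that is not large has cycle rank less than $60$.
- **(T3)** If $v\notin K$ and $|N_v\cap K|\le M/10$, every large piece has at least $\sqrt M/2$ items outside $N_v$.

We show that $F$ is typical with probability $1-O(M^{-10})$.

*Property (T1).* The edge count follows from a Chernoff bound. Two items have at least $0.7M$ common positive neighbors in $K$, each isolated with probability at least $(1-p)^M=\Omega(1)$. Changing one pair changes the number of isolated ones by at most two. The exposure martingale has total variance $O(pM^2)=O(M)$, so Freedman's inequality gives failure probability $e^{-\Omega(M)}$. Take a union bound over the pairs of items.

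*Property (T2).* Consider the symmetric matrix $(\mathbf 1[v\in N_u])_{u,v\in K}$. Let $\mu\ge0.9M$ be its Perron eigenvalue, and let $f$ be a nonnegative eigenvector with maximum $1$. For every $u$,
$$\mu f(u)\ge\sum_vf(v)-M/10\ge\mu-M/10,$$
so $f\ge8/9$.

Run breadth-first search from a fixed item until the queue empties or at least $\sqrt M$ items are discovered. Let $q_i$ be the total $f$-weight of the queue after $i$ steps. Processing $u$ changes this weight, in conditional expectation, by $(p\mu-1)f(u)+O(p\sqrt M)$. The error terms sum to $O(1)$.

Testing pairs one at a time gives a martingale with increments at most $1$ and total variance $O(\sqrt M)$. Except with probability $e^{-\Omega(M^{0.1})}$, it stays within $M^{0.3}$ of zero. Then $q_i$ stays within $O(M^{0.3})$ of a monotone sequence starting at zero, because all the terms $(p\mu-1)f(u)$ have the same sign.

If the piece is not large, $q_i$ ends at zero. The queue therefore has size $O(M^{0.3})$ throughout. Every untested pair in the piece joins a processed item to an item that was then in the queue, so there are $O(M^{0.8})$ such pairs. Given the search, at least $60$ of them are present with probability $O((pM^{0.8})^{60})=O(M^{-12})$. Take a union bound over the starting item.

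*Property (T3).* At most $M^2$ outside items have a positive neighbor in $K$. Fix one such $v$ with $|N_v\cap K|\le M/10$, and fix a starting item. At each search step, reveal the number of new neighbors and then draw them one at a time.

Until $\lceil\sqrt M\rceil$ items are found, each new item is uniform among at least $0.8M$ choices. It lies in $N_v$ with conditional probability at most $1/8$. So the probability of finding $\lceil\sqrt M\rceil$ items, more than half of them in $N_v$, is $e^{-\Omega(\sqrt M)}$. A union bound proves (T3).

#### 5.6.5 Switching Argument

Keep $1/5\le pM<300$. Let $Y_K$ be the contribution of $K$ to $Y$. Let $\mathcal A_K$ be the event that some large piece of $K$ lies in a conflicted component. We use the switching method [26] to prove
$$\mathbb E\bigl[Y_K\mathbf 1[F\text{ typical}]\bigr]\lesssim\Pr(\mathcal A_K).\tag{8}$$

Condition on all observations other than $F$. The event $\mathcal A_K$ now depends only on the partition of $K$ into pieces, and it is preserved when pieces merge. By (5) and (T2), it holds whenever $F$ is typical and $Y_K>0$.

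Let $Q$ be the union of the kernels of the pieces of $F$, and let $m$ be its number of edges. Then $Y_K\le m$. Let $\mathcal B_{a,m}$ be the set of typical graphs $F$ that satisfy $\mathcal A_K$, have $m$ kernel edges, and have a witness of volume $a$. Here $500<a\le2\delta m$. Put $z=\lceil a/8\rceil\le\delta m/2$.

For each $F\in\mathcal B_{a,m}$, fix the following by a deterministic rule:

- a witness $A$ of volume $a$;
- a spanning forest of $Q$ that contains a spanning tree of $A$;
- $z$ non-forest edges inside $A$, which exist by (5);
- an orientation of every kernel edge.

*The switch.* Match the $z$ chosen edges with distinct non-forest kernel edges having no end in $A$. For a matched couple, let $vv'$ and $uu'$ be the first edges of the corresponding paths in $F$, with $v\in A$. Delete these two edges and insert the paths
$$v-w-u'\qquad\text{and}\qquad u-w'-v'.$$
Here $w$ and $w'$ are isolated items of $F$ for which the new pairs are positive. Use distinct isolated items throughout, and call the resulting graph $F'$.

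The forest is untouched, and each broken path stays attached at its other end. Pieces therefore only merge, so $F'$ satisfies $\mathcal A_K$. Its kernel has the same vertices, the same degrees and $m$ edges. The set $A$ is still connected in it. Since $F'$ has $2z$ more edges than $F$, we have $\Pr(F')\ge p^{2z}\Pr(F)$.

*Forward count.* Minimum degree three implies that $Q$ has at least $m/3$ non-forest edges. Each partner edge thus has at least $m/3-a-z\ge m/4$ choices. Take $\delta\le c_1/300$, so that $2z\le c_1M$. By (T1), each isolated item has at least $c_1M$ choices. So each $F$ admits at least $(m/4)^z(c_1M)^{2z}$ switches.

*Backward count.* Given $F'$, the connected set $A$ has at most $m2^a$ possibilities. To specify it, choose a root and explore, recording for each of its $a$ half-edges whether the other end lies in $A$.

The $z$ half-edges $vw$ have at most $2^a$ possibilities. Each kernel edge beginning with $uw'$ ends at a half-edge of $A$, so these too have at most $2^a$ possibilities. There are $z!$ ways to match the two collections. These data determine $F$ and the switch. Hence each $F'$ arises at most $m8^az!$ times.

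Comparing the two counts, and using $a\le8z$ and $pM\ge1/5$, gives
$$\Pr(\mathcal B_{a,m})\le m\Bigl(\frac{C_1z}m\Bigr)^z\Pr\bigl(\mathcal A_K,\ |E(Q)|=m\bigr),\qquad C_1=\frac{100\cdot8^8}{c_1^2}.$$
Fix $\delta=\min\{1/100,\ c_1/300,\ 1/C_1\}$. Then $C_1z/m\le1/2$. Each value of $z$ comes from at most eight values of $a$, so
$$\sum_am^2\Bigl(\frac{C_1z}m\Bigr)^z\le8\sum_{z\ge2}(C_1z)^2\,2^{2-z}=O(1).$$
Summing $m\Pr(\mathcal B_{a,m})$ over $a$ and $m$, and then removing the conditioning, proves (8).

#### 5.6.6 Combining the Bounds

Atypical near-cliques are affordable by Section 5.6.1. In view of (8), it remains to show that
$$\sum_K\Pr\bigl(\mathcal A_K,\ H[K]\text{ typical}\bigr)\lesssim\mathbb E\,\mathrm{opt},\tag{9}$$
where the sum is over the sparsely sampled near-cliques.

Condition on $H$ and fix a component $X$, with optimum $\mathrm{opt}_X$. Suppose $r$ of these near-cliques are typical and have a large piece in $X$. Choose one such piece from each, and one item in each chosen piece.

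In a spanning tree of $X$, we can join $\lfloor r/2\rfloor$ disjoint couples of these items by edge-disjoint paths. Indeed, a pairing of minimum total length has this property. For each couple, the two pieces and the path form a connected subgraph of $H$. Every edge lies in at most two of these subgraphs.

Consider a couple of pieces $\Gamma\subseteq K$ and $\Gamma'\subseteq K'$, with $|K'|\le|K|$. Each $v\in\Gamma'$ has $|N_v\cap K|\le|K|/10$. By (T3), the number of negative pairs between the two pieces is at least
$$\tfrac12\sqrt{|K||K'|}\ge\frac1{10p}.$$
Negative pairs are sampled independently of $H$, so one of these is observed with probability at least $1-e^{-1/10}$. Every clustering then violates either that pair or an edge of the corresponding connected subgraph.

It follows that $\mathbb E[\mathrm{opt}_X\mid H]\gtrsim\lfloor r/2\rfloor$. Also,
$$r\,\mathbf 1[X\text{ conflicted}]\le2\lfloor r/2\rfloor+\mathrm{opt}_X.$$
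Summing over components and taking expectations proves (9), and with it Proposition 5. ∎

## References

1. N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.
2. M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *JCSS*, 2005.
3. N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *JACM*, 2008.
4. D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.
5. E. Demaine, D. Emanuel, A. Fiat, N. Immorlica. Correlation clustering in general weighted graphs. *Theoretical Computer Science*, 2006.
6. S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. *Computational Complexity*, 2006.
7. R. Rao K. N., J. Schlöter, S. Davies, A. Ouchene, Y. Nazari. Correlation clustering with random partial information. arXiv:2608.16315, 2026.
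8. I. F. Shihab, S. Akter, A. Sharma. On the sparsifiability of correlation clustering: approximation guarantees under edge sampling. arXiv:2602.13684, 2026.
9. M. Bressan, N. Cesa-Bianchi, A. Paudice, F. Vitale. Correlation clustering with adaptive similarity queries. *NeurIPS*, 2019.
10. D. García-Soriano, K. Kutzkov, F. Bonchi, C. Tsourakakis. Query-efficient correlation clustering. *WWW*, 2020.
11. S. Assadi, S. Khanna, A. Putterman. Correlation clustering and (de)sparsification: graph sketches can match classical algorithms. *STOC*, 2025.
12. K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Correlation clustering with noisy partial information. *COLT*, 2015.
13. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
14. R. Krauthgamer, T. Roughgarden. Metric clustering via consistent labeling. *Theory of Computing*, 2011.
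15. S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, N. Vishnoi. Unique games on expanding constraint graphs are easy. *STOC*, 2008.
16. V. Cohen-Addad, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, J. Tarnawski. Correlation clustering in constant many parallel rounds. *ICML*, 2021.
17. S. Assadi, C. Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. *ITCS*, 2022.
18. B. Eriksson. Hierarchical clustering using randomly selected similarities. arXiv:1207.4748, 2012.
19. I. Benjamini, G. Kozma, N. Wormald. The mixing time of the giant component of a random graph. *Random Structures & Algorithms*, 2014.
20. D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
21. D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combinatorics, Probability and Computing*, 2000.
22. P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.
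23. J. Kleinberg. Detecting a network failure. *FOCS*, 2000.
24. M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.
25. D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *JACM*, 1995.
26. B. McKay. Subgraphs of random graphs with specified degrees. *Congressus Numerantium*, 1981.
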